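# Sharp limits of the optimal kernel density estimator on the rotation group

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G07, 62C20, 43A75

**Keywords:** Kernel density estimation; Minimax risk; Rotation group; Power spectrum; Nonnegative functions

## Abstract

The MISE optimal zonal kernel for a density on SO(3) depends only on the norms $a_\ell$ of its harmonic components. We ask how much better an arbitrary estimator can do with the same information. For strictly positive densities that are not bandlimited and satisfy $\sum(2\ell+1)a_\ell<\infty$, at most a constant factor can be gained. Asymptotically nothing can be gained if and only if the coefficients of the kernel vary slowly in an explicit sense.

Densities with zeros can behave very differently. We prove the sharp inequality $a_1\le 1+\sum_{\ell\ge2}a_\ell$ and show that equality determines the density up to translation. Suppose that $a_\ell\asymp\ell^{-s}$ with $s>3$ and $\sum_{\ell\ge2}\ell(\ell+1)a_\ell\le2a_1$, and let $\delta$ be the deficit in this inequality. Then the minimax risk for $N$ observations is of order
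$$N^{-1}+\min\{\delta^{3/(s+3)}N^{-s/(s+3)},\,N^{-(2s-1)/(2s+2)}\},$$
whereas the optimal kernel always has the last of these rates. For Hielscher's least favourable spectrum of order $s\ge4$, we find the exact radius up to which it belongs to a density. Below this radius his constant is optimal among all estimators. At this radius the risk drops to order $N^{-1}$.

## 1. Introduction

Orientation densities of polycrystalline materials are commonly estimated by kernel methods on the rotation group SO(3). Hielscher [10] determined the optimal kernels for this problem, and with them the number of measurements a kernel estimator needs for a prescribed accuracy. Here we study whether other estimators can do with fewer.

Let $X_1,\dots,X_N$ be independent with density $f\in L^2(\mathrm{SO}(3))$ with respect to the normalized Haar measure. The error of an estimator $\mathcal E_N$ is measured by $\mathrm{MISE}(\mathcal E_N^f)=\mathbb E\|\mathcal E_N-f\|_2^2$. Write $f=1+\sum_{\ell\ge1}f_\ell$, where $f_\ell$ lies in the harmonic subspace $H_\ell$ of dimension $m_\ell=(2\ell+1)^2$. We call the sequence $a_\ell=\|f_\ell\|_2$, $\ell\ge1$, the *spectrum* of $f$.

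By [10, Theorem 3], the group version of a formula of Watson and Leadbetter [16], the best zonal kernel for $f$ depends only on $a$. Its MISE is
$$K_N(a)=\sum_{\ell\ge1}\frac{a_\ell^2(m_\ell-a_\ell^2)}{(N-1)a_\ell^2+m_\ell}.\tag{1}$$
The lower bounds of [10] for bandlimited densities and for polynomially decaying Fourier coefficients come from evaluating this optimum at a single density.

Let $\mathcal F(a)$ be the set of all densities with spectrum $a$. The best that any estimator can guarantee with the information used by the optimal kernel is
$$R_N(a)=\inf_{\mathcal E_N}\sup_{f\in\mathcal F(a)}\mathrm{MISE}(\mathcal E_N^f)\le K_N(a).\tag{2}$$
The infimum is over all measurable estimators with values in $L^2$. Our aim is to compare the two sides of (2).

Linear estimators are asymptotically minimax over Sobolev ellipsoids by the work of Pinsker [14] and Efromovich and Pinsker [7]; see [6] for adaptive versions. Minimax rates on compact groups were obtained in [12,10]. Recently, Klopp and Noskov [11] found the rates over weighted $\ell^1$-balls of the norms $a_\ell$, together with oracle inequalities up to constant factors. All these classes contain the uniform density, near which nonnegativity is no obstacle. The closest analogue of (2) is the estimation of a normal mean of known length, where linear shrinkage becomes minimax as the dimension grows [13,2,4]. Since $m_\ell\to\infty$, one might expect $R_N\sim K_N$ for all smooth densities that are not bandlimited. This is false, for two different reasons.

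We first consider spectra of strictly positive densities $f$ that are not bandlimited and satisfy $\sum(2\ell+1)a_\ell<\infty$. Theorem 2 shows that
$$\liminf_{N\to\infty}\frac{R_N(a)}{K_N(a)}\ge\Big(\int\frac1f\Big)^{-1}.$$
Corollary 4 gives a necessary and sufficient condition for this ratio to tend to one. The condition holds for decreasing spectra. When it fails, an estimator that rotates the bias of the kernel estimator gains a constant factor along a subsequence (Theorem 3).

The second reason is nonnegativity. In Theorem 5 we prove that every density satisfies
$$\delta(a):=1-a_1+\sum_{\ell\ge2}a_\ell\ge0,\tag{3}$$
and that a density with small $\delta$ is close to a translate of an explicit zonal function. In particular, there are smooth densities that are not bandlimited and are determined by their spectrum up to translation, although invariants of degree three are the usual tool for such recovery problems, cf. [1].

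For $a_\ell\asymp\ell^{-s}$ with $s>3$ and $\sum_{\ell\ge2}\ell(\ell+1)a_\ell\le2a_1$, Theorem 7 gives, uniformly in $N$ and $\delta\ge0$,
$$R_N(a)\asymp\frac1N+\min\Big\{\delta^{\frac3{s+3}}N^{-\frac s{s+3}},\;N^{-\frac{2s-1}{2s+2}}\Big\},\qquad K_N(a)\asymp N^{-\frac{2s-1}{2s+2}}.\tag{4}$$
In Section 3 we apply this to the spectrum behind [10, Theorem 6], whose radius $S$ is assumed there to be sufficiently small. For $s\ge4$ we find the exact threshold.

Throughout, the spectrum is regarded as known, just as for the optimal kernel, and crystal symmetry is not considered.

The lower bound of Theorem 2 combines Pinsker's Gaussian prior with the van Trees inequality [9]. Adapting the local variance of the prior to the noise level is familiar from heteroscedastic regression [8]. Integration against a measure on the zero set, used in Theorem 5, is the classical uniqueness argument at the boundary of a moment cone. The statistical value of nonnegativity was stressed, in a different setting, in [5].

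Appendix A collects the harmonic analysis we need, including the main lemma behind (3). Appendix B contains the proofs of the lower bounds.

## 2. Lower and upper bounds for a given spectrum

### 2.1. Basic properties of the optimal MISE

Let $\omega(x)$ be the rotational angle of $x$, let $t=\cos(\omega/2)$, and let $\chi_\ell=\mathcal U_{2\ell}(t)$ be the characters. We write $P_\ell$ for the orthogonal projection onto $H_\ell$ and $M_\phi$ for multiplication by $\phi$. All functions are real. Put
$$w_\ell=\frac{Na_\ell^2}{Na_\ell^2+m_\ell},\qquad D_N=\sum_{\ell\ge1}m_\ell w_\ell,\qquad V_N=\sum_{\ell\ge1}m_\ell(w_{\ell+1}-w_\ell)^2.$$
The Chebyshev coefficients of the optimal kernel arise from $w_\ell$ on replacing $N$ by $N-1$ in the denominator. Thus $D_N$ is the effective dimension of that kernel, and $V_N$ measures the variation of its coefficients.

In Sections 2.1 and 2.2 we assume that $\mathcal F(a)$ is not empty and that
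$$b:=1+\sum_{\ell\ge1}(2\ell+1)a_\ell<\infty,\qquad a_\ell>0\ \text{ for infinitely many }\ell.\tag{5}$$
By (A.1), all members of $\mathcal F(a)$ are then continuous and bounded by $b$.

**Lemma 1.** *We have $D_N\to\infty$, $K_N\sim D_N/N$ and $\sum\ell w_\ell=o(D_N)$. If $a_\ell/(2\ell+1)$ is eventually nonincreasing, then $V_N=o(D_N)$.*

**Proof.** Since $w_\ell\to1$ whenever $a_\ell>0$, we have $D_N\to\infty$. The $\ell$-th terms of $D_N/N$ and $K_N$ are the values of $x\mapsto a_\ell^2x/(Na_\ell^2+x)$ at $m_\ell$ and at $m_\ell-a_\ell^2\ge0$. This function is concave with derivative in $[0,1/N]$, so $0\le D_N-NK_N\le\sum a_\ell^2$.

Next, $\sum\ell w_\ell\le L^2+D_N/L$ for every integer $L\ge1$. In the monotone case, summation by parts gives
$$V_N\le O(1)+\sum m_\ell(w_\ell-w_{\ell+1})\le O(1)+8\sum\ell w_\ell.\qquad\square$$

### 2.2. Strictly positive densities

**Theorem 2.** *Assume (5), and let $\mathcal F(a)$ contain a strictly positive density $f$. Then*
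$$\liminf_{N\to\infty}R_N/K_N\ge\Big(\int 1/f\Big)^{-1}.$$
*If $V_N=o(D_N)$, then $R_N/K_N\to1$.*

**Proof.** See Appendix B. □

The condition on $V_N$ cannot be weakened. To see this, we apply an orthogonal map to the bias of the kernel estimator. The squared bias is unchanged, but the variance decreases.

**Theorem 3.** *Assume (5) and $\mathcal F(a)\neq\emptyset$, and fix $k\ge1$ with $a_k>0$. Then*
$$\frac{R_N}{K_N}\le1-\frac{a_k^4}{8b(2k+1)^3}\,\frac{V_N}{D_N}+o(1).$$

**Proof.** Put $w_0=1$ and $\psi=\sum_{\ell\ge0}(2\ell+1)w_\ell\chi_\ell$. Let $W=\sum_{\ell\ge0}w_\ell P_\ell$ be convolution with $\psi$, and let $U=I-W$. For every $g\in\mathcal F(a)$,
$$N\|Ug\|_2^2+\|\psi\|_2^2=D_N+1.\tag{6}$$
The commutator $[W,M_\phi]$ is skew-symmetric and has the kernel $\psi(y^{-1}x)(\phi(y)-\phi(x))$. Hence (A.2) gives, for $\phi\in H_k$ and bounded $g$,
$$\langle[W,M_\phi],[W,M_g]\rangle_{HS}=\Lambda\langle\phi,g\rangle,\qquad\Lambda=2\int\psi^2\Big(1-\frac{\chi_k}{2k+1}\Big).\tag{7}$$

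Let the sample have density $g\in\mathcal F(a)$. We use the last observation to define $\phi=(2k+1)\chi_k(X_N^{-1}\cdot)$. Then $\|\phi\|_2^2=m_k$ and $\mathbb E\langle\phi,g\rangle=a_k^2$. Set
$$\Gamma=[W,M_\phi],\qquad O=e^{\epsilon\Gamma},\qquad A=I-OU=W-(O-I)U,$$
with $\epsilon=a_k^2/(4bm_k)$. The operator $O$ is orthogonal, and $A$ is Hilbert–Schmidt, with kernel $A(x,y)$. Our estimator is
$$\frac1{N-1}\sum_{n<N}A(\cdot,X_n).$$
Given $X_N$, its squared bias is $\|OUg\|_2^2=\|Ug\|_2^2$, and its integrated variance is at most $\operatorname{tr}(AM_gA^*)/(N-1)$.

By the spectral theorem, $\|O-I\|_{HS}\le\epsilon\|\Gamma\|_{HS}$, and $O-I-\epsilon\Gamma$ has trace norm at most $\frac12\epsilon^2\|\Gamma\|_{HS}^2$. Since $U$ and $W$ are contractions and $0\le g\le b$,
$$\operatorname{tr}(AM_gA^*)\le\|\psi\|_2^2-2\epsilon\operatorname{tr}(\Gamma UM_gW)+2b\epsilon^2\|\Gamma\|_{HS}^2.$$
The skew-symmetric part of $UM_gW$ is $-\frac12[W,M_g]$. By (7), therefore, $2\operatorname{tr}(\Gamma UM_gW)=\Lambda\langle\phi,g\rangle$ and $\|\Gamma\|_{HS}^2=\Lambda m_k$. Taking the expectation over $X_N$ and using (6), we obtain
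$$NR_N\le(1+o(1))D_N-\frac{a_k^4}{8bm_k}\Lambda.$$

It remains to bound $\Lambda$. With $\theta=\omega/2$ and $v_\ell=(2\ell+1)w_\ell$, we have
$$2\psi\sin^2\theta=1+\sum_{\ell\ge0}(v_{\ell+1}-v_\ell)\cos(2\ell+2)\theta.$$
Zonal functions are integrated against $\frac4\pi\sin^2\theta\,d\theta$ on $[0,\pi/2]$. Thus (A.3) and Parseval's identity give
$$\Lambda\ge\frac{8}{2k+1}\int\psi^2\sin^2\theta\ge\frac2{2k+1}\sum_{\ell\ge1}(v_{\ell+1}-v_\ell)^2\ge\frac{V_N-8\sum_{\ell\ge1} w_\ell^2}{2k+1}.$$
Lemma 1 completes the proof. □

**Corollary 4.** *If (5) holds and $\mathcal F(a)$ contains a strictly positive density, then $R_N/K_N\to1$ if and only if $V_N/D_N\to0$.*

Both cases occur. Let $s>2$, and let $c>0$ be so small that $b<2$ in the following examples, which ensures strict positivity. For $a_\ell=c\ell^{-s}$, the optimal kernel is asymptotically minimax by Lemma 1. If the odd degrees are deleted, then $V_N\ge\sum m_\ell w_\ell^2\asymp D_N$, and so $\limsup R_N/K_N<1$.

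### 2.3. Spectra of nonnegative functions

Put $\tilde\chi_1=\chi_1$ and $\tilde\chi_\ell=(-1)^\ell\chi_\ell$ for $\ell\ge2$. To a spectrum $a$ we associate the zonal function
$$f^a=1+\sum_{\ell\ge1}a_\ell\tilde\chi_\ell.$$

**Theorem 5.** *The spectrum $a$ of every density $g\in L^2(\mathrm{SO}(3))$ satisfies (3). If $\sum a_\ell<\infty$, there is a rotation $u$ such that*
$$\sum_{\ell:\,a_\ell>0}\frac{\|g_\ell-a_\ell\tilde\chi_\ell(u^{-1}\cdot)\|_2^2}{a_\ell}\le502\,\delta(a).\tag{8}$$
*In particular, $\delta(a)=0$ implies that $g$ is a translate of $f^a$.*

**Proof.** We may assume $\sum a_\ell<\infty$. If $a_1=0$, the sum in (8) is at most $4\sum a_\ell\le4\delta$, so let $a_1>0$.

For a probability measure $\mu$, define $\mu_\ell\in H_\ell$ by $\langle h,\mu_\ell\rangle=\int h\,d\mu$ for $h\in H_\ell$. If $\sup_\ell\|\mu_\ell\|_2<\infty$, then
$$0\le1+\sum_{\ell\ge1}\langle g_\ell,\mu_\ell\rangle.\tag{9}$$
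To prove this, convolve $g$ with a de la Vallée Poussin kernel [10, (17)] and integrate against $\mu$. These kernels are nonnegative and bandlimited, and their coefficients lie in $[0,1]$ and tend to one. Dominated convergence then gives (9).

Apply Lemma 9 to $e=g_1/a_1$, and translate so that $u$ is the identity. Then $c=\langle e,\chi_1\rangle\in(0,1]$, and for the measure of that lemma, (9) yields
$$a_1\varrho\Big(1+\frac{1-c^2}{125}\Big)\le1+\varrho\sum_{\ell\ge2}a_\ell\le\varrho\,(a_1+\delta).$$
This proves (3), and also $a_1(1-c)\le125\,\delta$.

Now apply (9) to the uniform measure $\nu$ on the rotations by the angle $\pi$. By (A.6), $\nu_\ell=(-1)^\ell\chi_\ell$, so that
$$\sum_{\ell\ge2}\big(a_\ell-\langle g_\ell,\tilde\chi_\ell\rangle\big)\le\delta+a_1(1-c).$$
The $\ell$-th term of (8) equals $2(a_\ell-\langle g_\ell,\tilde\chi_\ell\rangle)$. Hence the sum is at most $2\delta+4a_1(1-c)\le502\,\delta$. □

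Inequality (3) is sharp. In fact, it is the only restriction on spectra that satisfy
$$\sum_{\ell\ge2}\ell(\ell+1)a_\ell\le2a_1.\tag{10}$$

**Lemma 6.** *Under (10), we have $f^a\ge\delta(a)+16a_2t^4$. Hence $\mathcal F(a)$ is empty if $\delta<0$, consists of the translates of $f^a$ if $\delta=0$, and contains a strictly positive density if $\delta>0$.*

**Proof.** We have $\mathcal U_{2\ell}+\mathcal U_{2\ell-2}=2t\,\mathcal U_{2\ell-1}$. Moreover, $|\mathcal U_{2\ell-1}(t)|\le2\ell|t|$, because $|\sin2\ell\theta|\le\ell|\sin2\theta|$. By induction,
$$\rho_\ell:=(-1)^\ell\chi_\ell-1+2\ell(\ell+1)t^2\ge0,$$
and $\rho_2=16t^4$. Since $\chi_1=4t^2-1$,
$$f^a=\delta+2\Big(2a_1-\sum_{\ell\ge2}\ell(\ell+1)a_\ell\Big)t^2+\sum_{\ell\ge2}a_\ell\rho_\ell.$$
This gives the inequality. The remaining assertions follow from Theorem 5. □

### 2.4. Rates of convergence near the boundary

**Theorem 7.** *Let $a$ satisfy (10), with $a_1>0$ and $\delta=\delta(a)\ge0$.*

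*(i) For all integers $N,L\ge1$,*
$$R_N(a)\le\frac1N\Big(48+\sum_{\ell=1}^Lm_\ell\Big)+9036\,\delta\sup_{\ell>L}a_\ell.$$
*In particular, $R_N\le57/N$ if $\delta=0$.*

*(ii) If, in addition, $\kappa^{-1}\ell^{-s}\le a_\ell\le\kappa\ell^{-s}$ for all $\ell\ge1$, with $s>3$ and $\kappa\ge1$, then (4) holds for all $N\ge1$. The implied constants depend only on $s$ and $\kappa$.*

**Proof.** Let the sample have density $g\in\mathcal F(a)$. The empirical components
$$g_\ell^*=\frac{2\ell+1}N\sum_{n=1}^N\chi_\ell(X_n^{-1}\cdot)$$
satisfy $\mathbb E\|g_\ell^*-g_\ell\|_2^2\le m_\ell/N$. Let $\hat u$ be a measurable minimizer of $\|g_1^*-a_1\chi_1(\hat u^{-1}\cdot)\|_2$, and estimate $g$ by
$$1+\sum_{\ell=1}^Lg_\ell^*+\sum_{\ell>L}a_\ell\tilde\chi_\ell(\hat u^{-1}\cdot).$$

Take $u$ from Theorem 5 and put $d=\|\chi_1(\hat u^{-1}\cdot)-\chi_1(u^{-1}\cdot)\|_2$. By the choice of $\hat u$, we have $a_1d\le2\|g_1^*-a_1\chi_1(u^{-1}\cdot)\|_2$. Therefore (8) gives
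$$a_1^2\,\mathbb Ed^2\le8\,(9/N+502\,a_1\delta).$$
Put $\bar a=\sup_{\ell>L}a_\ell$, which is at most $a_1/3$ by (10). By (8), (A.3), (A.4) and (10), the mean squared error in the degrees $\ell>L$ is at most
$$1004\,\delta\bar a+\sum_{\ell>L}\ell(\ell+1)a_\ell^2\;\mathbb Ed^2\le1004\,\delta\bar a+2a_1\bar a\,\mathbb Ed^2\le\frac{48}N+9036\,\delta\bar a.$$
This proves (i).

For (ii), note that (3) and (10) imply $a_\ell\le a_1\le3/2$, and hence $a_\ell^2\le m_\ell/4$. The concavity used in Lemma 1 then gives $\frac34D_N\le NK_N\le D_N$. Moreover,
$$D_N\asymp\sum_\ell\min\{\ell^2,N\ell^{-2s}\}\asymp N^{3/(2s+2)}.$$
This is the assertion about $K_N$. The upper bound for $R_N$ follows from (2) and from (i) with $L=1+\lfloor(N\delta)^{1/(s+3)}\rfloor$. The lower bound is proved in Appendix B. □

For small $\delta>0$ there are thus three regimes. The risk has the parametric order up to $N\asymp\delta^{-1}$. It then decreases like $N^{-s/(s+3)}$. The optimal kernel reaches the minimax order only at $N\asymp\delta^{-(2s+2)/(s-1)}$.

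## 3. Application to polynomially decaying Fourier coefficients

The class $\mathcal F^\infty_{s,S}$ of [10] consists of the densities with $\sup_\ell(\ell(\ell+1))^{s/2}\|f_\ell\|_2<S$. The lower bound for kernel estimators in [10, Theorem 6] is derived from a density with the extremal spectrum
$$a_\ell=S\,(\ell(\ell+1))^{-s/2},\qquad\ell\ge1.\tag{11}$$

**Corollary 8.** *Let $s\ge4$, let $a$ be given by (11), and put*
$$S^*=\Big(2^{-s/2}-\sum_{\ell\ge2}(\ell(\ell+1))^{-s/2}\Big)^{-1}.$$

*(i) A density with spectrum $a$ exists if and only if $S\le S^*$.*

*(ii) For fixed $0<S<S^*$,*
$$R_N\sim K_N\sim\frac{2^{\frac{s-2}{s+1}}\,\pi}{(s+1)\sin\frac{3\pi}{2s+2}}\;S^{\frac3{s+1}}N^{-\frac{2s-1}{2s+2}}.$$

*(iii) For $S=S^*$, the formula for $K_N$ remains valid, but $R_N\asymp N^{-1}$.*

*(iv) Uniformly for $S^*/2\le S\le S^*$, (4) holds with $\delta=1-S/S^*$.*

**Proof.** Condition (10) reads $\sum_{\ell\ge2}(\ell(\ell+1)/2)^{1-s/2}\le1$. The sum telescopes to one for $s=4$ and decreases in $s$. Since $\delta=1-S/S^*$, Lemma 6 gives (i), and Theorem 7 gives the assertions about $R_N$ in (iii) and (iv). Lemma 1 and Theorem 2 give $R_N\sim K_N$ in (ii). Finally, a Riemann sum shows that
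$$D_N\sim4\Big(\frac{NS^2}4\Big)^{\frac3{2s+2}}\int_0^\infty\frac{x^2\,dx}{1+x^{2s+2}},$$
and the integral equals $\pi/\big((2s+2)\sin\frac{3\pi}{2s+2}\big)$. □

The constant in (ii) is the one computed in [10, Appendix B]. Part (i) concerns the spectrum (11) only. It does not say that the constant for the whole class $\mathcal F^\infty_{s,S}$ changes when $S>S^*$.

The spectrum has a direct meaning in texture analysis. For two independent orientations $X,X'$, we have $\mathbb E\chi_\ell(X^{-1}X')=a_\ell^2/(2\ell+1)$. Knowing $a$ is therefore the same as knowing the distribution of the misorientation angle.

For example, let $s=4$, so that $S^*=6/(21-2\pi^2)\approx4.759$. For fixed $S<S^*$, every estimator needs of the order of $\varepsilon^{-10/7}$ measurements to guarantee a MISE of $\varepsilon$. For $S=S^*$, the optimal kernel still needs that many, whereas $\lceil57/\varepsilon\rceil$ measurements suffice for the estimator of Theorem 7.

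## Appendix A. Harmonic analysis on the rotation group

### A.1. Harmonic and zonal functions

The following facts are standard, cf. [10, Appendix A]. The projection $P_\ell$ has the kernel $(2\ell+1)\chi_\ell(y^{-1}x)$, whose diagonal is the constant $m_\ell$. Hence
$$\|h\|_\infty\le(2\ell+1)\|h\|_2\quad(h\in H_\ell),\qquad\operatorname{tr}(P_\ell M_\phi)=m_\ell\int\phi.\tag{A.1}$$
Multiplication by an element of $H_j$ maps $H_\ell$ into $\bigoplus_{|\ell'-\ell|\le j}H_{\ell'}$. For integrable zonal $\phi$,
$$h*\phi=\Big(\frac1{2\ell+1}\int\phi\chi_\ell\Big)h,\qquad h\in H_\ell.\tag{A.2}$$
From $\chi_\ell=\sum_{|j|\le\ell}\cos j\omega$ and $1-\cos j\omega\le j^2(1-\cos\omega)$ we obtain, for $\ell\ge1$,
$$\frac{4\sin^2(\omega/2)}{2\ell+1}\le1-\frac{\chi_\ell}{2\ell+1}\le\frac{\ell(\ell+1)}2\Big(1-\frac{\chi_1}3\Big).\tag{A.3}$$
The right inequality is [10, Lemma 16]. Finally, $\|\chi_\ell\|_2=1$ and
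$$\|\chi_\ell(u^{-1}\cdot)-\chi_\ell(v^{-1}\cdot)\|_2^2=2\Big(1-\frac{\chi_\ell(u^{-1}v)}{2\ell+1}\Big).\tag{A.4}$$

### A.2. Quaternion coordinates

We identify SO(3) with $\mathbb S^3/\{\pm1\}$ and write $q=(q_0,\dots,q_3)=(\cos\theta,\xi\sin\theta)$ with $\xi\in\mathbb S^2$. Then $t=|q_0|$, and $H_\ell$ is the space of spherical harmonics of degree $2\ell$ on $\mathbb S^3$.

Put $n=2\ell+1$. Let $Y_{k,i}$, $1\le i\le2k+1$, be spherical harmonics of degree $k$, orthonormal for the uniform probability measure on $\mathbb S^2$. The functions
$$e_{\ell,k,i}=\prod_{j=1}^k(n^2-j^2)^{-1/2}\,\sin^k\theta\;\mathcal U_{2\ell}^{(k)}(\cos\theta)\,Y_{k,i}(\xi),\qquad0\le k\le2\ell,\tag{A.5}$$
form the usual Gegenbauer orthonormal basis of $H_\ell$, cf. [3, Section 1.5].

Let $\nu$ be the uniform probability measure on $\{q_0=0\}$, and let $Y$ be a spherical harmonic of degree two on this set. We have $\mathcal U_{2\ell}(0)=(-1)^\ell$ and $\mathcal U_{2\ell}''(0)=-(n^2-1)\,\mathcal U_{2\ell}(0)$. Expansion in (A.5) therefore gives, for $\ell\ge1$,
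$$\nu_\ell=(-1)^\ell\chi_\ell,\qquad(Y\nu)_\ell\perp\nu_\ell,\qquad\|(Y\nu)_\ell\|_2^2=\frac{n^2-1}{n^2-4}\int Y^2\,d\nu.\tag{A.6}$$

### A.3. Test measures

**Lemma 9.** *Let $e\in H_1$ with $\|e\|_2=1$, and let $u$ maximize $c=\langle e,\chi_1(u^{-1}\cdot)\rangle$. Then $c>0$, and there are a probability measure $\mu$ and a number $\varrho\ge1$ with*
$$\sup_{\ell\ge2}\|\mu_\ell\|_2\le\varrho,\qquad-\int e\,d\mu\ge\varrho\Big(1+\frac{1-c^2}{125}\Big).$$

**Proof.** The function $e$ is a traceless quadratic form in $q$. Orthogonal changes of coordinates preserve all $H_\ell$, so we may write $e=\sum\beta_iq_i^2$ with $\beta_0\ge\dots\ge\beta_3$. Then $\sum\beta_i=0$, and $\|e\|_2=1$ means $\sum\beta_i^2=12$. Since $\langle e,\chi_1(u^{-1}\cdot)\rangle=e(u)/3$, we have $c=\beta_0/3>0$. Put $x=1-c^2$.

*Case 1: $c>3/4$.* Here $x<7/16$. On $\{q_0=0\}$ we have $e=-c+Y$, where $Y=\sum_{i=1}^3(\beta_i+c)q_i^2$ is harmonic. Moreover,
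$$\int Y^2d\nu=\frac2{15}\sum_{i=1}^3(\beta_i+c)^2=\frac85x,\qquad\|Y\|_\infty^2\le5\int Y^2d\nu<4.$$
Thus $\mu=(1-Y/2)\nu$ is a probability measure, and
$$\alpha:=-\int e\,d\mu=c+\frac45x.$$
For $\ell\ge2$, the fraction in (A.6) is at most $8/7$. We may therefore take $\varrho^2=1+\frac{16}{35}x\le\frac65$. Then
$$\alpha^2-\varrho^2=x\Big(\frac85c+\frac{16}{25}(1-c^2)-\frac{51}{35}\Big)\ge\frac4{175}x,$$
because the bracket increases on $[3/4,1]$ and equals $4/175$ at $c=3/4$. It follows that $\alpha^2/\varrho^2\ge1+2x/105\ge(1+x/125)^2$.

*Case 2: $c\le3/4$.* Consider the polytope defined by $\sum y_i=0$ and $-1.68\le y_i\le2.25$ for $0\le i\le3$. Its vertices are the permutations of $(2.25,\,1.11,\,-1.68,\,-1.68)$. Hence $\sum y_i^2\le11.9394<12$ on the whole polytope. As $\beta_0\le2.25$, this forces $\beta_3<-1.68$.

Let $\mu$ have the density
$$\frac{64}5q_3^6=1+\frac95\,\mathcal U_2(q_3)+\mathcal U_4(q_3)+\frac15\,\mathcal U_6(q_3).$$
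We may take $\varrho=1$, and $-\int e\,d\mu=-\frac35\beta_3>1+\frac1{125}$. □

## Appendix B. Proofs of Section 2

### Proof of Theorem 2

Fix $\epsilon\in(0,1/4)$. Let $p$ be either $1$ or $f$, and put $\gamma=\int p^2/f\ge1$. When $p=f$, we assume $V_N=o(D_N)$. By Lemma 1, it suffices to show
$$\liminf_{N\to\infty} NR_N/D_N\ge(1-\epsilon)(1-4\epsilon)/\gamma.\tag{B.1}$$
Constants $C$ may depend on $f$ and $\epsilon$, but not on $N$ or $\ell$.

*Step 1: a prior on $\mathcal F(a)$.* Choose $\ell_0$ such that $2\sum_{\ell>\ell_0}(2\ell+1)a_\ell\le\epsilon\min f$. Choose $\ell_1\ge\ell_0+N$ such that $\sum_{\ell>\ell_1}m_\ell w_\ell\le1$. Let $E$ be the set of $\ell\in(\ell_0,\ell_1]$ with $a_\ell>0$, and let $Q$ be the projection onto $\mathcal H=\bigoplus_{\ell\in E}H_\ell$.

The function
$$\Theta(w)=\min\Big\{(1-2\epsilon)\sqrt{w/(1-w)},\;\epsilon^{-1/2}\Big\}$$
extends continuously to $[0,1]$. Put $\sigma_\ell=\Theta(w_\ell)$ for $\ell\in E$, and $\sigma_\ell=0$ otherwise. Define
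$$T=\sum\sigma_\ell P_\ell,\qquad B=\sum\frac{\sigma_\ell}{1+\sigma_\ell^2}P_\ell,\qquad z_\ell=\frac{\sigma_\ell^2}{1+\sigma_\ell^2},\qquad Z=\sum m_\ell z_\ell.$$
For $\ell\in E$ we have $(1-4\epsilon)w_\ell\le z_\ell\le w_\ell$ and $\sigma_\ell^2\le Cw_\ell$. Consequently,
$$\|TB\|_{HS}^2+\|B\|_{HS}^2=Z,\qquad(1-4\epsilon)D_N-C\le Z\le D_N.\tag{B.2}$$

For $\ell\in E$ and $h\in H_\ell$, let $y$ be the point nearest to $h$ in the ball $\{y\in H_\ell:\ y\perp f_\ell,\ \|y\|_2\le(1-\epsilon)a_\ell\}$. Set
$$\Phi_\ell(h)=y+\sqrt{a_\ell^2-\|y\|_2^2}\;f_\ell/a_\ell.$$
This map is $C$-Lipschitz, and all its values have norm $a_\ell$. If $\|h\|_2<(1-\epsilon)a_\ell$, then $\Phi_\ell(h)-h$ is a multiple of $f_\ell$, so that $\Phi_\ell'(h)-I$ has rank at most one.

Let $\zeta$ be a centred Gaussian vector in $\mathcal H$ with the invertible covariance $\Sigma=QM_pQ$. Put $h=N^{-1/2}T\zeta$ and
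$$g_\zeta=f+\sum_{\ell\in E}\big(\Phi_\ell(h_\ell)-f_\ell\big).$$
By (A.1) and the choice of $\ell_0$, we have $g_\zeta\ge(1-\epsilon)f$. Hence $g_\zeta\in\mathcal F(a)$. Its derivative with respect to $\zeta$ exists almost everywhere and equals
$$J=N^{-1/2}(I+\Delta)T,$$
where $\Delta$ is block diagonal with blocks $\Delta_\ell=\Phi_\ell'(h_\ell)-I$.

*Step 2: the van Trees inequality.* Let $\xi$ be the gradient in $\zeta$ of the logarithm of the joint density of $(\zeta,X_1,\dots,X_N)$. Let $G=\Sigma B$, and let $\mathcal E_N$ be an estimator with finite maximal risk.

The densities $g_\zeta$ are Lipschitz in $\zeta$ and bounded above and away from zero. Integration by parts therefore gives
$$\mathbb E\langle Q(\mathcal E_N-g_\zeta),G^*\xi\rangle=\mathbb E\operatorname{tr}(JG).$$
Given $\zeta$, the scores of the observations are independent and centred. Hence
$$\mathbb E\|G^*\xi\|_2^2=\operatorname{tr}(G^*\Sigma^{-1}G)+N\,\mathbb E\|M_{g_\zeta}^{-1/2}JG\|_{HS}^2.$$
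By (A.1), the first term equals $\operatorname{tr}(BM_pB)=\|B\|_{HS}^2$. Put $\Xi=\sqrt N\,JG=(I+\Delta)TM_pB$. The Cauchy–Schwarz inequality now yields
$$NR_N\ge\frac{(\mathbb E\operatorname{tr}\Xi)^2}{\|B\|_{HS}^2+(1-\epsilon)^{-1}\mathbb E\|M_f^{-1/2}\Xi\|_{HS}^2}.\tag{B.3}$$

*Step 3: the contribution of $\Delta$.* The variable $\|\zeta_\ell\|_2^2$ has mean $m_\ell$ by (A.1), and variance at most $2m_\ell\|p\|_\infty^2$. Also,
$$\|h_\ell\|_2^2\le(1-2\epsilon)^2a_\ell^2\,\|\zeta_\ell\|_2^2/m_\ell.$$
By Chebyshev's inequality, the event $\|h_\ell\|_2\ge(1-\epsilon)a_\ell$ has probability at most $C/m_\ell$. Therefore $\mathbb E\operatorname{rank}\Delta_\ell\le C$. Since the operator norms of the $\Delta_\ell$ are at most $C$, Lemma 1 gives
$$\mathbb E|\operatorname{tr}(\Delta TM_pB)|+\mathbb E\|\Delta TM_pB\|_{HS}^2\le C\sum_{\ell\in E} w_\ell\,\mathbb E\operatorname{rank}\Delta_\ell=o(D_N).\tag{B.4}$$
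Since $\operatorname{tr}(TM_pB)=Z$ by (A.1), it follows that $\mathbb E\operatorname{tr}\Xi=Z+o(D_N)$.

*Step 4: the commutator.* We claim that
$$\|[T,M_p]B\|_{HS}^2=o(D_N).\tag{B.5}$$
This is trivial for $p=1$. For $p=f$, let $f^{(k)}=1+\sum_{j=1}^kf_j$, which tends to $f$ uniformly. Since $\|T\|\le\epsilon^{-1/2}$ and $\|B\|_{HS}^2\le D_N$, the part $f-f^{(k)}$ contributes at most $C\|f-f^{(k)}\|_\infty^2D_N$. It therefore suffices to treat $f^{(k)}$ for fixed $k$.

Multiplication by $f^{(k)}$ changes degrees by at most $k$, and on $H_\ell$ we have $[T,M_{f^{(k)}}]=(T-\sigma_\ell)M_{f^{(k)}}$. Thus
$$\|[T,M_{f^{(k)}}]B\|_{HS}^2\le b^2\sum_{\ell\in E}m_\ell w_\ell\max_{|\ell'-\ell|\le k}(\sigma_{\ell'}-\sigma_\ell)^2.$$
The degrees $\ell\le\ell_0+k$ contribute $O(1)$. Uniformly in $\ell'>\ell_0$, we have $\sigma_{\ell'}=\Theta(w_{\ell'})+o(1)$, because $w_{\ell'}\le N^{-2}$ for $\ell'>\ell_1$. By uniform continuity, for every $\eta>0$ there is a constant $C_\eta$ with
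$$(\Theta(w)-\Theta(w'))^2\le\eta+C_\eta(w-w')^2.$$
The sum above is therefore at most $O(1)+(2\eta+o(1))D_N+C_{\eta,k}V_N$. As $V_N=o(D_N)$ and $\eta$ is arbitrary, this proves (B.5).

By (B.4) and (B.5), we have $\mathbb E\|\Xi-M_pTB\|_{HS}^2=o(D_N)$. By (A.1),
$$\|M_f^{-1/2}M_pTB\|_{HS}^2=\gamma\|TB\|_{HS}^2.$$
Together with (B.2), this shows that the denominator in (B.3) is at most $\gamma Z/(1-\epsilon)+o(D_N)$. The numerator is $(Z+o(D_N))^2$, and (B.1) follows. □

### Proof of the lower bound in Theorem 7(ii)

Here all constants depend only on $s$ and $\kappa$.

*Step 1: the bound $R_N\ge c/N$.* Write $f^a=F(t)$, where $F$ is even and nonnegative. On $[-\frac12,\frac12]$ we have $|\mathcal U_{2\ell}^{(j)}|\le C\ell^j$ for $j\le2$. By (10), $F$ and $F''$ are bounded there by a constant. Taylor's formula and $F\ge0$ then give $F'^2\le CF$ on $[-\frac14,\frac14]$.

For $t\ge\frac14$, Lemma 6 gives $F\ge a_2/16$. Moreover, $\|\nabla f^a\|_2^2=\sum\ell(\ell+1)a_\ell^2\le C$. Together, these bounds show that $\|\nabla\sqrt{f^a}\|_2\le C$.

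The Hellinger distance between $f^a$ and its translate by a rotation of angle $\omega$ is therefore at most $C\omega$. By (A.4), their $L^2$-distance is at least $c\,a_1\omega$. Both densities belong to $\mathcal F(a)$. Le Cam's two-point method [15, Chapter 2], with $\omega$ a small multiple of $N^{-1/2}$, gives $R_N\ge c/N$.

*Step 2: a hypercube in $\mathcal F(a)$.* Let
$$L=\Big\lfloor\min\{(N\delta)^{1/(s+3)},\,N^{1/(2s+2)}\}\Big\rfloor.$$
We have to prove $R_N\ge cL^3/N$. By Step 1 we may assume $L\ge5$.

Let $\iota=(j,k,i)$ run through the indices in (A.5) for which $j\in[L,2L]$ is a multiple of five and $k\ge1$. Put $\phi_\iota=t^4e_\iota$. Multiplication by $t^4$ changes degrees by at most two and preserves the factor $Y_{k,i}$. Hence $P_\ell\phi_{j,k,i}$ vanishes unless $|\ell-j|\le2$ and $k\le2\ell$, and is a multiple of $e_{\ell,k,i}$ in that case. For each $\ell$, the functions $P_\ell\phi_\iota$ are thus orthogonal to each other and to $\chi_\ell$.

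Since $\sum_{k\ge0,i}e_{j,k,i}^2=m_j$ and $\int t^8=7/128$, we also have
$$\sum_\iota\|\phi_\iota\|_2^2\ge\sum_j\Big(\frac{7m_j}{128}-1\Big)\ge cL^3,\qquad\sum_\iota|\phi_\iota|\le CL^3t^4.\tag{B.6}$$

For signs $\tau_\iota\in\{\pm1\}$, let $h_\tau=\eta\sum\tau_\iota\phi_\iota$, where $\eta=c_0N^{-1/2}$ and $c_0$ is a small constant. By orthogonality, $r_\ell=\|P_\ell h_\tau\|_2$ does not depend on $\tau$. It vanishes outside $[L-2,2L+2]$ and satisfies $r_\ell^2\le Cc_0^2L^2/N$. For sufficiently small $c_0$, the definition of $L$ and (B.6) give
$$r_\ell\le a_\ell,\qquad\sum_\ell\frac{r_\ell^2}{a_\ell}\le Cc_0^2\frac{L^{s+3}}N\le\delta,\qquad|h_\tau|\le Cc_0L^3N^{-1/2}t^4\le8a_2t^4.$$

Put $a_\ell'=(a_\ell^2-r_\ell^2)^{1/2}$. Then $a'$ satisfies (10), and $a_1'=a_1$, $a_2'=a_2$. Since $a_\ell-a_\ell'\le r_\ell^2/a_\ell$, we have $\delta(a')\ge0$. Lemma 6 shows that
$$g_\tau:=f^{a'}+h_\tau\ge8a_2t^4.$$
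The function $g_\tau$ has integral one, and $\|P_\ell g_\tau\|_2^2=a_\ell'^2+r_\ell^2=a_\ell^2$. Hence $g_\tau\in\mathcal F(a)$.

*Step 3: Assouad's argument.* If $\tau$ and $\tau'$ differ only at $\iota$, then
$$\int\frac{(g_\tau-g_{\tau'})^2}{g_\tau}\le\frac{\eta^2}{2a_2}\int t^4e_\iota^2\le\frac1N$$
for small $c_0$. The corresponding product measures have $\chi^2$-divergence at most $e-1$, and hence total variation distance at most $2/3$. Under uniformly distributed signs, every estimate of $\tau_\iota$ is therefore wrong with probability at least $1/6$.

Given $\mathcal E_N$, let $\hat\tau_\iota$ be the sign of $\langle\mathcal E_N,\phi_\iota\rangle$. The $\phi_\iota$ are orthogonal to each other and to $f^{a'}$, so
$$\|\mathcal E_N-g_\tau\|_2^2\ge\eta^2\sum_\iota\|\phi_\iota\|_2^2\,\mathbf 1\{\hat\tau_\iota\ne\tau_\iota\}.$$
Taking expectations and using (B.6), we obtain $R_N\ge cL^3/N$. □
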